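# The Communication Cost of Constrained Feedback in Cooperative Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In feedback-constrained cooperative bandits (`FC-CMA2B`), asynchronous agents may pull any arm but see rewards only on their local arms. The algorithm of Yang et al. obtains logarithmic regret by sharing every observation. We determine how far this communication can be reduced, including the leading constants.

Fix a known system of agents on a connected network without delays, and let the known horizon $T$ grow. Require regret at most $C\log T\sum_{i:\Delta_i>0}1/\Delta_i$ on every Bernoulli instance, for any fixed $C>1/2$. Then the least worst-case expected number of messages is $(\tau_{\max}+o(1))\log T/\log\log T$. The least worst-case expected number of bits, time stamps included, is $(\tau^*_{\max}/2+o(1))\log_2T$. Here $\tau_{\max}$ comes from a Steiner tree problem defined by the local sets, and $\tau^*_{\max}$ from its linear relaxation. Boundedly many messages suffice exactly when every two arms have a common observer. We also prove gap-dependent versions of both results, and find the message cost of gap-free regret bounds up to an additive constant.

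## 1 Introduction

Yang et al. [1] introduced `FC-CMA2B`, in which agents act at different rates and each observes only a subset of the arms. Their algorithm `AAE-LCB` has regret of order $\log T\sum_i1/\Delta_i$, with a coefficient that depends on the number of arms and on the action rates. It broadcasts all observations, so its communication can be linear in $T$. They leave communication costs and topology constraints open.

Constrained feedback changes these questions. When every agent observes every arm, an isolated agent still has logarithmic regret, and communication only improves the constant. Here an isolated agent can have linear regret.

**A motivating example.** Two gateways each measure one route, and the routes appear equally good. If a third gateway measures both, it can watch for a difference and stay silent until it finds one. Otherwise the two gateways must repeatedly confirm that two unknown numbers agree, at increasing precision. We show that this repeated confirmation accounts for the entire leading term of the communication cost.

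**Contributions.** All results concern a fixed system and large $T$, in the model of Section 3.

1. We prove lower bounds on the messages and bits of every algorithm with a logarithmic regret guarantee (Theorem 1). The message bound allows unlimited message length, shared randomness, and signalling by timing or silence.
2. We give two algorithms, one for each cost, that match the leading terms on every connected network (Theorem 2).
3. We show that worst-case regret $T^{1/2+\eta}$ takes $\tau_{\max}\log_2(1/\eta)\pm O(1)$ messages when $\log\log T/\log T\le\eta\le1/4$ (Theorem 3).

For the fully connected agents of [1] the constants are simple. Let $\alpha$ be the largest number of arms no two of which have a common observer. If $\alpha\ge2$, the worst-case cost of logarithmic regret is

$$(\alpha-1+o(1))\frac{\log T}{\log\log T}\ \text{ messages},\qquad\text{or}\qquad\Big(\frac\alpha4+o(1)\Big)\log_2T\ \text{ bits}.$$

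## 2 Literature Review

When all arms are observable to all agents, near-optimal regret is possible with a number of messages independent of $T$ [2, 3]. Karpov and Zhang [4] prove a trade-off between rounds and regret in that setting, which stops at the regret of agents working alone. Other work on heterogeneous agents restricts which arms an agent may pull [5, 6]. In `FC-CMA2B`, an agent is instead measured against arms that it cannot observe.

The closest quantitative results concern batched bandits. There, order $\log T/\log\log T$ batches are needed for logarithmic regret, and order $\log\log T$ for minimax regret [7, 8]. We use the geometric and minimax grids of those papers. Their lower bounds do not cover our agents, who adapt after every local observation and also learn from silence. Indeed, in some of our systems the message cost is bounded.

Our bit bounds are related to equality testing in networks, studied by Liang and Vaidya [9] and by Alon, Efremenko and Sudakov [10]. The latter prove a fractional cut lower bound and attain it on Hamiltonian graphs. Our equality test (Lemma 2) is the construction of Vrana and Christandl [11] followed by a Behrend-type pigeonhole step. We include its proof but do not claim it as a contribution. We also borrow the cut-and-paste identity for Hellinger affinity [12], the transmission of nearby estimates by residues [13], and the idea of verifying a tentative decision with later samples [14].

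## 3 Model and Summary of Notations

**The bandit.** There are $K$ arms and $M$ agents. Agent $j$ has a local set $\mathcal K_j$ and acts at the multiples of an integer $\omega_j$. It may pull any arm, but observes the reward only if the arm is local. Every arm has an observer. Rewards are independent Bernoulli variables with means $\mu\in[0,1]^K$, and $\Delta_i=\max_a\mu_a-\mu_i$. The regret $R_T(\mu)$ is the expected sum of the gaps of all pulls in $T$ slots.

An algorithm is **$\Lambda$-efficient** if, for every $\mu$ (ties allowed),

$$R_T(\mu)\le\Lambda H(\mu),\qquad H(\mu)=\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

**Communication.** The agents are the vertices of a connected undirected network. After each slot, neighbors may exchange messages for any finite number of rounds. Agents know $T$ and the system, meaning the local sets, the periods and the network. An agent's behavior depends only on a shared random seed, its own observations, and the messages it has received, including their times.

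Let $\mathrm{Msg}_T(\mu)$ be the expected number of messages over links, and $\mathrm{Bit}_T(\mu)$ their expected total length. When counting bits, we charge for timing. In each direction of each link, the seed and the concatenation of the bits sent so far must determine the individual messages and their sending times.

**Cuts.** Let $S$ be a nonempty set of arms. A set $U$ of agents is an **$S$-cut** if the observers of each arm of $S$ lie either all inside or all outside $U$, and both cases occur. With a variable $x_e$ for each link, define

$$\tau(S)=\min\Big\{\sum_ex_e:\ x_e\in\{0,1\},\ \sum_{e\text{ leaving }U}x_e\ge1\text{ for every $S$-cut }U\Big\}.\tag{1}$$

Let $\tau^*(S)$ be the value of the relaxation with $x_e\ge0$.

Join two arms of $S$ if they have a common observer. The observers of the arms in one connected component form a **cluster**. After each cluster is contracted to a terminal, $\tau(S)$ is the size of a minimum Steiner tree. Both programs have value zero if there is one cluster, and value at least one otherwise.

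Table 1: Summary of notations

| Notation | Description |
|---|---|
| $\omega$ | Largest period, $\max_j\omega_j$ |
| $\tau_{\max},\ \tau^*_{\max}$ | Maxima of $\tau(S)$ and $\tau^*(S)$ over $S$ |
| $S_t$ | Arms with $\Delta_i\le t^{-1/2}$ |
| $I_T(\mu)$ | $\int_1^T\tau(S_t)\,dt/t$ |
| $I_T^*(\mu)$ | $\int_1^T\tau^*(S_t)\,dt/t$ |

Logarithms are natural unless marked. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on the system and on the constant $C$ below, but not on the instance or the algorithm.

## 4 Main Results

**Theorem 1 (Communication Lower Bound).** *For every $\mu$ there is a random instance $\mu'$, with the same ranking of arms and with gaps $\Delta_i'\in[\Delta_i/(4K),\Delta_i]$, such that every $\Lambda$-efficient algorithm with $\Lambda\ge\log T$ satisfies*

$$\mathbb E\,\mathrm{Msg}_T(\mu')\ge(1-o(1))\frac{I_T(\mu)}{\log\Lambda}-O(1),\qquad
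\mathbb E\,\mathrm{Bit}_T(\mu')\ge(1-o(1))\frac{I^*_T(\mu)}{2\log2}-O(\log\Lambda).$$

**Theorem 2 (Matching Algorithms).** *Fix $C>1/2$. For large $T$, the algorithms `AAE-Tree` and `AAE-LP` of Section 5 are $(C\log T)$-efficient. For every $\mu$ they satisfy, respectively,*

$$\mathrm{Msg}_T(\mu)\le(1+o(1))\frac{I_T(\mu)}{\log\log T}+O(1),\qquad
\mathrm{Bit}_T(\mu)\le(1+o(1))\frac{I^*_T(\mu)}{2\log2}+O(\log\log T).$$

We always have $I_T\le\tau_{\max}\log T$, with equality when the gaps are $0$ on a maximizing set and $1$ elsewhere. The same holds for $I_T^*$. Taking $\Lambda=\max\{C,1\}\log T$ gives the following.

**Corollary 1.** *Fix $C>1/2$. Over all $(C\log T)$-efficient algorithms,*

$$\inf\sup_\mu\mathrm{Msg}_T(\mu)=(\tau_{\max}+o(1))\frac{\log T}{\log\log T},\qquad
\inf\sup_\mu\mathrm{Bit}_T(\mu)=\Big(\frac{\tau^*_{\max}}2+o(1)\Big)\log_2T.$$

*The first quantity is bounded in $T$ if and only if every two arms have a common observer.*

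**Fully connected agents.** With $c\ge2$ clusters, $\tau=c-1$ and $\tau^*=c/2$. For the second value, summing the constraints of the $c$ single clusters counts each link at most twice, and weight $1/2$ on a closed tour of the clusters is feasible. The largest possible $c$ is $\alpha$, which gives the constants in Section 1.

**Easy instances.** If the best arm is unique, then $I_T\le2\tau_{\max}\log(1/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap. If in addition every other arm shares an observer with a strictly better arm, then $I_T=0$, however small the gaps are.

**The regret coefficient.** For $K\ge2$, the Lai–Robbins bound [15] with means near $1/2$ excludes $C<1/2$. The action rates enter Theorem 2 only through lower-order terms and the required size of $T$. The rate-dependent lower-bound argument of [1] concerns a different regime, in which the best arm can be observed only logarithmically often.

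## 5 The Algorithms

Both algorithms perform active arm elimination in batches. They test cheaply whether the candidates still look tied, and compare estimates only when this test fails. Decisions are made at moderate confidence and audited later.

Fix $\beta\in(0,1/4)$ with $1/(2(1-3\beta)^2)<C$, and an observer $o(i)$ for each arm $i$. Set

$$z=\lceil\log\log T\rceil,\quad\lambda=\Big\lceil\frac{\log T}{z^6}\Big\rceil,\quad n_k=\lambda^k,\quad\varepsilon_k=\frac z{\sqrt{n_k}},\quad w_k=2z\varepsilon_k,\quad Q=\lceil z^4\sqrt\lambda\rceil.$$

To *flood* a value is to pass it over every link in both directions. A *run* starts with the candidate set $\mathcal C_0$ of all arms. Its batch $k\ge1$ lasts $3K\omega n_k$ slots and has four steps.

**Step 1: sampling.** Each agent $j$ pulls each arm $i\in\mathcal K_j\cap\mathcal C_{k-1}$ a total of $n_k$ times and records the average $\hat\mu^k_{j,i}$. It also performs the audits due in this batch. Its remaining decisions go to any arm of $\mathcal C_{k-1}$.

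**Step 2: self-check.** An agent floods a restart signal if one of its audits fails, or if $k\ge2$ and $|\hat\mu^k_{j,i}-\hat\mu^{k-1}_{j,i}|>2\varepsilon_{k-1}$ for some $i$. All agents then discard their data and begin a new run.

**Step 3: tie check.** An agent raises an alarm if two of its batch-$k$ estimates differ by more than $w_k$. For an agent $j$ in a cluster of $\mathcal C_{k-1}$, let $v_j$ be its estimate of its first local candidate. If there are at least two clusters, one more test is made.

- `AAE-Tree`. Root a minimum Steiner tree at a cluster, and send one message along each edge, away from the root. A sender in a cluster sends $v_j$, and any other sender forwards the value it received. A receiver in a cluster raises an alarm if the value differs from its own $v_j$ by more than $w_k$.
- `AAE-LP`. One agent $j_0$ in a cluster floods $\lfloor v_{j_0}/\varepsilon_k\rfloor\bmod z^3$. Each agent $j$ in a cluster takes the integer $y_j$ with this residue that is nearest to $v_j/\varepsilon_k$. It raises an alarm if $|v_j-\varepsilon_ky_j|>w_k$. The agents then apply the test of Lemma 2 below to the values $y_j\bmod Q$, and raise an alarm if it rejects.

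**Step 4: elimination.** Without an alarm, $\mathcal C_k=\mathcal C_{k-1}$. Otherwise the alarm is flooded. For each candidate $i$, agent $o(i)$ floods $q_i\bmod Q$, where $q_i=\lfloor\hat\mu_i/\varepsilon_k\rfloor$ and $\hat\mu_i=\hat\mu^k_{o(i),i}$. Everyone decodes the differences from the first candidate as residues in $[-Q/2,Q/2)$.

Using these differences, let $a$ be the first maximizer of $q_a$, and put $d_i=(q_a-q_i-1)\varepsilon_k$. Every arm with $d_i\ge z\varepsilon_k$ is removed. Its removal is audited in batch $k+2$ with fresh samples, where $m_i=\lceil\log T/(2(1-3\beta)^2d_i^2)\rceil$:

- Agent $o(i)$ pulls arm $i$ a total of $m_i$ times. The audit fails if the average exceeds $\hat\mu_i+\beta d_i$.
- Agent $o(a)$ pulls arm $a$ a total of $\lceil m_i/\beta^2\rceil$ times. The audit fails if the average is below $\hat\mu_a-\beta d_i$.

Both sample sizes are $O(n_k\log T)$, hence at most $n_{k+2}$ for large $T$. All prescribed pulls therefore fit in their batches.

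## 6 Proofs and Analysis

### 6.1 Analysis of Communication Across a Cut

Generate in advance a table with an independent reward for every slot, agent, and local arm of that agent. Let $\mathcal H_s$ consist of the seed and the entries for slots up to $s$.

Fix a set $S$, an $S$-cut $U$, and an interval $J\subseteq[1/4,3/4]$ of length $\ell$. Give the arms outside $S$ fixed means of at most $\min J-\ell$. Let $S_U$ be the arms of $S$ observed inside $U$. For $x,y\in J$, the instance $\nu(x,y)$ has mean $x$ on $S_U$ and mean $y$ on $S\setminus S_U$. Let $\Pi_{s,t}$ list the messages crossing the cut after slots $s+1,\dots,t$, with their links and times.

**Lemma 1.** *Let $s\ge\ell^{-2}$ and $t\ge\max\{s,\omega\}$ be integers, and let $0<\gamma\le1/2$. Suppose that*

$$R_T(\nu(x,y))\le\frac{\Lambda'}{|x-y|}\quad\text{whenever }0<|x-y|\le\gamma^{-2}s^{-1/2}.\tag{2}$$

*Let $\mathcal F$ be a set of at most $N$ lists, $N\ge1$, chosen as a function of $\mathcal H_s$. If $x$ is uniform on $J$ and the instance is $\nu(x,x)$, then*

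$$\Pr(\Pi_{s,t}\in\mathcal F)=O\Big(N\gamma+\frac{\log(1/\gamma)}\gamma\sqrt{\frac{\Lambda's}t}\Big).$$

*Proof.* We show that the crossing messages reveal $x$ much more accurately than $\mathcal H_s$ does.

(1) Fix an agent $u\in U$. Its *verdict* is $1$ if more than half of its pulls up to slot $t$ lie in $S_U$, and $0$ otherwise. Under $\nu(x,y)$ with $x\ne y$, call the verdict wrong if it differs from $\mathbf 1\{x>y\}$. A wrong verdict entails at least $t/(4\omega)$ pulls with gap at least $|x-y|$. For the pairs covered by (2), its probability is thus at most

$$p=\frac{4\omega\Lambda'}{t(x-y)^2}.$$

Let $Z$ consist of $\mathcal H_s$, $\Pi_{0,t}$ and the verdict, and fix the seed. Suppose two tables give $Z=\zeta$. Take the entries of agents in $U$ from the first, and all other entries from the second. By induction on time, each side behaves as it did under its own table, so again $Z=\zeta$. The event $\{Z=\zeta\}$ is therefore a product set.

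The two parts of the table are independent, and their laws depend only on $x$ and only on $y$, respectively. Hence the law of $Z$ under $\nu(x,y)$ factors as $P_{xy}(\zeta)=a_\zeta(x)b_\zeta(y)$, so $P_{xx}P_{yy}=P_{xy}P_{yx}$. Group the terms by verdict and apply Cauchy–Schwarz. For the pairs in (2), this gives

$$A(x,y):=\mathbb E_{\rm seed}\sum_\zeta\sqrt{P_{xx}(\zeta)P_{yy}(\zeta)}\le2\sqrt p=O\Big(\frac{\sqrt{\Lambda'/t}}{|x-y|}\Big).\tag{3}$$

Also, $Z$ contains $s$ independent entries for an arm of $S$. Each has affinity at most $\sqrt{1-(x-y)^2}$, and marginalizing can only increase affinity. So for all $x\neq y$,

$$A(x,y)\le e^{-s(x-y)^2/2}\le\frac2{s(x-y)^2}.\tag{4}$$

(2) Put $m=\lceil\ell\sqrt s/\gamma\rceil$ and $h=\ell/m$, so that $\gamma/(2\sqrt s)\le h\le\gamma/\sqrt s$. The uniform law on $J$ is a mixture of uniform laws on $m$-point grids of spacing $h$. Condition on the grid, and let $\hat x(Z)$ be the maximum likelihood estimate on it.

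Given $x$, the probability that $\hat x\ne x$ is at most $\sum_{y\ne x}A(x,y)$. Use (3) for points within $\gamma^{-3}$ steps of $x$, and (4) for the others:

$$\Pr(\hat x\ne x)=O\Big(\sum_{r\le\gamma^{-3}}\frac{\sqrt{\Lambda'/t}}{rh}+\sum_{r>\gamma^{-3}}\frac1{sr^2h^2}\Big)=O\Big(\frac{\log(1/\gamma)}\gamma\sqrt{\frac{\Lambda's}t}+\gamma\Big).$$

(3) The history $\mathcal H_s$ determines $\Pi_{0,s}$. Given $\mathcal H_s$, the event $\Pi_{s,t}\in\mathcal F$ thus leaves at most $2N$ values for $\hat x$. Let $p_x$ be the law of the table up to slot $s$ under $\nu(x,x)$. Its Fisher information is at most $9MKs$, so Cauchy–Schwarz gives

$$\sum_w\max_{x\in J}p_x(w)\le1+\int_J\sum_w|\partial_xp_x(w)|\,dx\le1+3\ell\sqrt{MKs}.$$

Consequently,

$$\Pr(\hat x=x,\ \Pi_{s,t}\in\mathcal F)\le\frac{2N}m\big(1+3\ell\sqrt{MKs}\big)=O(N\gamma).$$

Adding the probability that $\hat x\ne x$ proves the lemma. ∎

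### 6.2 A Proof for Theorem 1

**The random instance.** Let $0=g_0<\dots<g_p$ be the distinct gaps of $\mu$, and set $g_{p+1}=1$. Write $S^k=\{i:\Delta_i\le g_k\}$. For $0\le k\le p$, draw independent variables $\xi_k$, uniform on $[g_{k+1}/(4K),\,g_{k+1}/(2K)]$. Define

$$\mu'_i=\frac14+\sum_{k:\,i\in S^k}\xi_k.$$

These means lie in $[1/4,3/4]$. An arm with $\Delta_i=g_k$ has new gap $\sum_{l<k}\xi_l\in[g_k/(4K),g_k/2]$, and the ranking is unchanged.

**One period for each level.** Put $\delta=1/\log\Lambda$ and

$$s_k=\lceil(4K/g_{k+1})^2\rceil,\qquad t_k=\lfloor\min\{T,\delta^2/g_k^2\}\rfloor,$$

where $t_0=T$. The periods $(s_k,t_k]$ are disjoint. Let $L_k$ be the integral of $dt/t$ over $[1,T]\cap(g_{k+1}^{-2},g_k^{-2}]$. Then

$$I_T=\sum_k\tau(S^k)L_k,\qquad I^*_T=\sum_k\tau^*(S^k)L_k,\qquad\log\max\{1,t_k/s_k\}\ge L_k-O(\log(1/\delta)).\tag{5}$$

Fix $k$ with $t_k>s_k$. *Flatten* $\mu'$ by deleting the terms $\xi_l$ with $l<k$. Each mean changes by at most $g_k/2$. By Pinsker's inequality, the probability of any event determined by $\mathcal H_{t_k}$ changes by $O(g_k\sqrt{t_k})=O(\delta)$.

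Given the $\xi_l$ with $l>k$, the flattened instance is the instance $\nu(x,x)$ of Lemma 1, with $S=S^k$ and $\ell=g_{k+1}/(4K)$. All positive gaps of $\nu(x,y)$ are at least $|x-y|$, so (2) holds with $\Lambda'=K\Lambda$. There are at most $2^M$ cuts, so union bounds over cuts cost only a constant factor.

**Messages.** Let $r=\lceil\Lambda\delta^{-6}\rceil$. The period contains $\lfloor\log(t_k/s_k)/\log r\rfloor$ disjoint windows of the form $(s,rs]$. In each window, apply Lemma 1 with $\gamma=\delta$ and with $\mathcal F$ containing only the empty list.

With probability $1-O(\delta)$ under $\mu'$, every $S^k$-cut is crossed in the window. The links used are then feasible for (1), so at least $\tau(S^k)$ messages are sent. Sum the expectations over all windows and levels. Since $\log r=(1+o(1))\log\Lambda$, Equation (5) gives the message bound.

**Bits.** Let

$$b=\Big\lfloor\tfrac12\log_2(t_k/s_k)-(2M^2+2)\log_2\Lambda\Big\rfloor,$$

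and ignore the level if $b<1$. Given $\mathcal H_{s_k}$, the list $\Pi_{s_k,t_k}$ is determined by the new bit strings on at most $M^2$ directed links. The number of possible lists with at most $b$ bits is therefore at most

$$N=2^b(b+1)^{M^2}\le\Lambda^{-2}\sqrt{t_k/s_k},$$

where we used $b+1\le\Lambda^2$. Apply Lemma 1 with $\gamma=\delta/N$. Since $\log(1/\gamma)=O(\Lambda)$, its bound is $O(\delta+\Lambda^{-1/2}/\delta)=O(\delta)$.

Thus, with probability $1-O(\delta)$ under $\mu'$, every $S^k$-cut carries more than $b$ bits during the period. The bit counts of the links, divided by $b$, are then feasible for the relaxation of (1). So at least $b\,\tau^*(S^k)$ bits are sent. Summing over $k$ and using (5) gives the bit bound. ∎

### 6.3 Analysis of the Equality Test

We use two published theorems.

- **Splitting off (Lovász [16]).** Suppose all degrees of a multigraph are even. The edges at any vertex $v$ can be paired, and each pair $uv,vw$ replaced by $uw$, while preserving the edge-connectivity between every two other vertices.
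- **Orthogonal representations (Lovász, Saks and Schrijver [17]).** The vertices of an $h$-connected graph with $N>h$ vertices can be assigned vectors in $\mathbb R^{N-h}$ so that nonadjacent vertices get orthogonal vectors and any $N-h$ of the vectors are linearly independent.

**Lemma 2.** *Suppose $S$ has at least two clusters, and each agent in a cluster holds a value in $\{0,\dots,Q-1\}$. As $Q\to\infty$, there is a deterministic test with $O(1)$ messages and $(1+o(1))\tau^*(S)\log_2Q$ bits, before time stamps, with the following property. If the values agree within each cluster, then no agent rejects exactly when all values agree.*

*Proof.* Take a rational optimum $(x_e)$ of the relaxation, and a positive integer $h$ making every $hx_e$ even. Take $hx_e$ copies of each link and contract the clusters. Split off all other vertices, discarding loops. We obtain an $h$-edge-connected multigraph $\Gamma$ on the $c$ clusters. Its edges correspond to walks in the network of total length at most $h\tau^*(S)$.

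We assign to each value a codeword, with one label of $(1+o(1))\log_2Q/h$ bits for each edge of $\Gamma$. The agent at one end of each walk sends its label for that edge. The agent at the other end rejects if its own label differs. It remains to find a code in which agreement on every edge forces all codewords to coincide.

Let $\Gamma$ have $N$ edges, and put $d=N-h$. If $d=0$, then $c=2$, and we split the binary expansion of the value into $h$ parts. Otherwise the line graph of $\Gamma$ is $h$-connected. So there are vectors $u_e\in\mathbb R^d$, orthogonal for disjoint edges, any $d$ of which are independent.

Fix an integer $D>2c$. For a labeling $y=(y_e)$ with $y_e\in\mathbb Z^D$, let $F(y)=\sum_eu_ey_e^\top$. By independence, there is $\sigma>0$ such that $\|F(y)\|\ge\sigma$, in Frobenius norm, for every nonzero $y$ supported on at most $d$ edges.

Now take labels in $\{1,\dots,q\}^D$. The values of $F$ are covered by $O_D(q^{dD})$ balls of radius $\sigma/4$. One ball, with center $B$, contains the images of $\Omega_D(q^{hD})$ labelings. By orthogonality,

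$$\|F(y)-B\|^2=\sum_{v\in\Gamma}P_v(y),$$

where $P_v$ depends only on the labels at $v$ and $|P_v|=O_D(q^2)$. A second use of the pigeonhole principle leaves $\Omega_D(q^{hD-2c})$ of these labelings, on which each $P_v$ varies by at most $\sigma^2/(8c)$. They are our codewords.

Suppose the vertices hold codewords $y^v$ that agree on every edge. Glue the labels into one labeling $y$. Comparing each $P_v(y)=P_v(y^v)$ with its value at one fixed codeword gives

$$\|F(y)-B\|^2\le\sigma^2/16+\sigma^2/8<\sigma^2/4.$$

Hence $\|F(y-y^v)\|<\sigma$ for every $v$. Since $v$ has degree at least $h$, the labeling $y-y^v$ is supported on at most $d$ edges. So $y^v=y$ for all $v$.

To obtain $Q$ codewords, labels of $\frac D{hD-2c}\log_2Q+O_D(1)$ bits suffice. Let $D$ tend to infinity slowly with $Q$. ∎

### 6.4 A Proof for Theorem 2

We first analyze a single run, with any starting slot, for at most $T$ slots. It has $O(\log T)$ batches. Define two events on its Step 1 estimates.

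- $E_1$: for every $k$, all batch-$k$ estimates have error at most $\varepsilon_k$.
- $E_2$: for every $k$, all batch-$k$ estimates have error at most $z^2\varepsilon_{k-1}$.

Then $E_1\subseteq E_2$. Since $n_k\varepsilon_k^2=z^2$ and $n_kz^4\varepsilon_{k-1}^2\ge\log T$, Hoeffding's inequality gives

$$\Pr(E_1^c)=O\big(e^{-2z^2}\log T\big)=O(\log^{-4}T),\qquad\Pr(E_2^c)=O(1/T).$$

Let $D_k$ be the difference between the largest and smallest means in $\mathcal C_k$.

**Lemma 3.** *On $E_2$, Step 4 always decodes correctly, and $D_k\le24Kz^2\varepsilon_k$ whenever the run passes the self-check of batch $k+1$. On $E_1$, we have $D_k\le24Kz\varepsilon_k$ whenever $\mathcal C_k$ is defined.*

*Proof.* The bounds are trivial for $k=0$. Suppose the run passes the self-check of batch $k$. By induction and $E_2$, all batch-$k$ estimates are within $(24K+2)z^2\sqrt\lambda\,\varepsilon_k<Q\varepsilon_k/4$ of each other. So Step 4 decodes correctly, and in particular

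$$d_i\le\hat\mu_a-\hat\mu_i\le d_i+2\varepsilon_k.\tag{6}$$

Let $e$ be the largest error of a batch-$k$ estimate of an arm in $\mathcal C_k$. We claim that $e\le2z^2\varepsilon_k$ implies $D_k\le4K(w_k+2e)$.

*Case I: an alarm occurs.* The values $\hat\mu_i$ of the surviving arms are within $(z+3)\varepsilon_k\le w_k$ of each other, which gives the claim.

*Case II: no alarm in `AAE-Tree`.* Two arms compared by one agent, or compared along the tree, have means within $w_k+2e$. These pairs form a connected graph on $\mathcal C_k$. Hence $D_k\le K(w_k+2e)$.

*Case III: no alarm in `AAE-LP`.* By the local comparisons, the means in one component are within $K(w_k+2e)$ of each other. The integers $y_j$ in one cluster therefore differ by $O(z^2)<z^3$. They are congruent modulo $z^3$, so they are equal. Lemma 2 now shows that all $y_j$ are congruent modulo $Q$. They differ by at most $Q/4+4z<Q$, so they are all equal. Every estimate is within $2w_k$ of the common value $\varepsilon_ky_j$, which gives $D_k\le4w_k+2e$.

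This proves the claim. If the next self-check passes, then $E_2$ gives $e\le2\varepsilon_k+z^2\varepsilon_k\le2z^2\varepsilon_k$. On $E_1$ we have $e\le\varepsilon_k$. Both bounds follow. ∎

**Consequences of $E_1$.** By (6), an arm removed in batch $k$ has $\Delta_i\ge(z-2)\varepsilon_k$. So no optimal arm is removed.

Neither algorithm raises an alarm if all estimates are within $w_k-\varepsilon_k$ of each other. An alarm thus implies that two of the $\hat\mu_i$ differ by more than $w_k-5\varepsilon_k$. By (6), applied to the larger of them as well, some $d_i$ exceeds $w_k-8\varepsilon_k\ge z\varepsilon_k$. Every alarm therefore removes an arm, and fewer than $K$ batches have an alarm.

**Audits.** Condition on the history at a removal satisfying (6), and suppose $\mu_i\ge\mu_a$. If $\mu_a\le\hat\mu_a-2\beta d_i$, the test of $a$ passes with probability at most $e^{-2m_id_i^2}\le1/T$. Otherwise $\mu_i>\hat\mu_i+(1-2\beta)d_i$, and the test of $i$ passes with probability at most $e^{-2m_i(1-3\beta)^2d_i^2}\le1/T$. Let $E_3$ be the event that no such removal passes its audit. Then $\Pr(E_3^c)\le K/T$.

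Conversely, suppose both estimates have error at most $\varepsilon_k$, which is at most $\beta d_i/2$. Then the audit fails with conditional probability at most $2T^{-\beta^2/4}$. On $E_1$, the comparison of consecutive estimates in Step 2 never fails. Hence a run ends in a restart with probability $o(1)$.

**Regret on $E_1$.** Outside audits, arm $i$ is pulled in batch $k$ only if $\Delta_i\le D_{k-1}\le24Kz\varepsilon_{k-1}$. This requires $n_k=O(\lambda z^4/\Delta_i^2)$. The first $k$ batches contain $O(n_k)$ pulls, so these pulls cost $O(\lambda z^4)H(\mu)=o(\log T)H(\mu)$.

For a removal in batch $k$, we have $\Delta_a\le3\varepsilon_k$ and $\Delta_i\le d_i+7\varepsilon_k$. Also $z\varepsilon_k\le d_i\le1$. Its audit therefore costs at most

$$m_i\Delta_i+\lceil m_i/\beta^2\rceil\Delta_a\le(1+O(1/z))\,m_id_i\le\frac{(1+o(1))\log T}{2(1-3\beta)^2\Delta_i}.$$

**Regret outside $E_1$.** Suppose $E_2\cap E_3$ holds and batch $k\ge4$ begins. All removals up to batch $k-3$ have passed their audits, so $\mathcal C_{k-3}$ contains the optimal arms. Every pull in batch $k$, audits included, lies in $\mathcal C_{k-3}$. By Lemma 3, pulling arm $i$ then requires

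$$n_k=O(\lambda^3z^6/\Delta_i^2)=O(\log^3T/\Delta_i^2).$$

The same bound is trivial for $k\le3$. So $(E_2\cap E_3)\setminus E_1$ contributes $O(\log^3T)\Pr(E_1^c)H(\mu)=o(1)H(\mu)$ to the expected regret.

The complement of $E_2\cap E_3$ has probability $O(1/T)$ and contributes $O(1)$. This is $O(1)H(\mu)$, because $H(\mu)\ge1$ unless the regret is identically zero.

**Time stamps.** In `AAE-LP`, each message has a self-delimiting header. It gives the message's type, length and round, and the number of batches since the previous message in that direction of the link. Restarts appear on every link, so the headers determine all sending times. A header costs $O(\log z)$ bits if that direction was used in the same or the preceding batch, and $O(\log\log T)$ bits otherwise.

**Communication.** Every batch costs $O(1)$ messages, and $O(\log\log T)$ bits in `AAE-LP`. So $E_1^c$ contributes $o(1)$ to either expected cost.

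On $E_1$, the links used by the tie check change fewer than $K$ times. Alarms, a possible restart, and long headers together cost $O(1)$ messages and $O(\log\log T)$ bits. Since $\log z=o(\log\lambda)$, the remaining cost of batch $k$ in the two algorithms is at most

$$\tau(\mathcal C_{k-1})\ \text{ messages},\qquad\big(\tfrac12+o(1)\big)\tau^*(\mathcal C_{k-1})\log_2\lambda\ \text{ bits},\tag{7}$$

respectively. By Lemma 3 and the lower bound on the gaps of removed arms,

$$\{i:\Delta_i\le n_k^{-1/2}\}\subseteq\mathcal C_{k-1}\subseteq\{i:\Delta_i\le\lambda n_k^{-1/2}\}.$$

The same inclusions hold for $S_t$ when $t\in[n_{k-1},n_k]$. Each gap lies in at most two of the intervals $(n_k^{-1/2},\lambda n_k^{-1/2}]$. So in all but $2K$ batches, $\mathcal C_{k-1}=S_t$ throughout $[n_{k-1},n_k]$. A batch reaches Step 3 only if $n_k\le T$. Hence

$$\sum_k\tau(\mathcal C_{k-1})\le\frac{I_T(\mu)}{\log\lambda}+O(1),$$

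and likewise for $\tau^*$. With (7) and $\log\lambda=(1-o(1))\log\log T$, this proves the communication bounds for one run.

Finally, all these bounds hold conditionally on earlier runs, and the expected number of runs is $1+o(1)$. Restarts thus multiply each bound by $1+o(1)$. The choice of $\beta$ gives $R_T(\mu)\le C\log T\cdot H(\mu)$ for large $T$. ∎

## 7 Extension to Gap-Free Regret

The Steiner constant also governs regret guarantees that do not depend on the gaps.

**Theorem 3 (Messages for Gap-Free Regret).** *Let $T$ be large and $\log\log T/\log T\le\eta\le1/4$. Over all algorithms with $\sup_\mu R_T(\mu)\le T^{1/2+\eta}$,*

$$\inf\sup_\mu\mathrm{Msg}_T(\mu)=\tau_{\max}\log_2(1/\eta)\pm O(1),$$

*where the additive constant depends only on the system.*

For example, regret $\sqrt T\log T$ takes $(\tau_{\max}+o(1))\log_2\log T$ messages.

### 7.1 A Proof for Theorem 3

**Lower bound.** Choose $S$ with $\tau(S)=\tau_{\max}$. Take $J=[1/2,3/4]$, mean $1/4$ outside $S$, and $\gamma=1/\log T$. Condition (2) holds with $\Lambda'=T^{1/2+\eta}\gamma^{-2}s^{-1/2}$.

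Put $B=T^{1/2+9\eta}$, which is at least $T^{1/2+\eta}\gamma^{-8}$. Consider a window $(s,t]$ with $s\ge16$ and $t\ge B\sqrt s$. By Lemma 1 with $N=1$, every $S$-cut is crossed in this window with probability $1-O(\gamma)$.

The times $t_k=\lceil16B^{2(1-2^{-k})}\rceil$ satisfy $t_0=16$ and $t_{k+1}\ge B\sqrt{t_k}$. If $2^{-k}\ge19\eta$, then $t_k\le17T^{1-\eta}\le T$. This gives $\log_2(1/\eta)-O(1)$ disjoint windows, each with at least $(1-O(\gamma))\tau_{\max}$ messages in expectation. Since $\gamma\log(1/\eta)=o(1)$, the bound follows.

**Upper bound.** Run `AAE-Tree` without self-checks or audits, using

$$A=T^{1/2+\eta/4},\qquad n_k=\lceil A^{2(1-2^{-k})}\rceil,\qquad\varepsilon_k=\sqrt{\log T/n_k},\qquad w_k=8\varepsilon_k.$$

At an alarm, flood the exact values $\hat\mu_i$ and remove the arms more than $2\varepsilon_k$ below the largest. We have $n_k\ge T$ once $2^{-k}\le\eta/3$, so there are at most $\log_2(1/\eta)+3$ batches.

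With probability $1-O(1/T)$, every batch-$k$ estimate has error at most $\varepsilon_k$, for all $k$. On this event no optimal arm is removed, and every alarm removes an arm. The argument of Cases I and II gives $D_k\le10K\varepsilon_k$. The number of messages is thus at most $\tau_{\max}\log_2(1/\eta)+O(1)$. The exceptional event adds $O(1)$ to both the expected regret and the expected number of messages.

Since $n_k\le2A\sqrt{n_{k-1}}$, batch $k$ has regret $O(n_k\varepsilon_{k-1})=O(A\sqrt{\log T})$. The total is $O(A\sqrt{\log T}\log\log T)$. For large $T$ this is at most $T^{1/2+\eta}$, because $T^{3\eta/4}\ge(\log T)^{3/4}$. ∎

## 8 Concluding Remarks

For a fixed system, the cost of keeping logarithmic regret is given by one cut program: its integer value counts messages, and its fractional value counts bits. The error terms decay slowly, and we have not treated systems that grow with $T$ or links with delays. We also leave open whether one algorithm can attain both leading constants on every network.
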